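# Quantum State Tomography via Free Evolution: A Sharp Threshold at the Heisenberg Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear regression estimation (LRE) is analyzed for a $d$-dimensional system that cannot be controlled. Each copy evolves under one fixed Hamiltonian for a time at most $T$, and then one fixed observable is measured. For a Hamiltonian drawn from the Gaussian unitary ensemble, we prove a sharp threshold at the mean Heisenberg time $T_c=16d/(3\pi)$. Below it, every protocol needs $e^{\Omega(d)}$ copies. Above it, LRE learns every state to trace-norm accuracy $\varepsilon$ from $d^3\,\mathrm{polylog}(d)/\varepsilon^2$ copies, which is optimal up to logarithms among all single-copy measurements. The minimax mean squared error (MSE) of the off-diagonal matrix elements in the energy basis is determined analytically, including its constant, at every time above the threshold.

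---

Reconstructing a quantum state requires many incompatible measurements, whereas a laboratory often provides a single readout. Qi *et al.* [1] formulated tomography as linear regression and ranked measurement sets by an explicit MSE bound. They closed with the suggestion that the system's own evolution could generate all the settings from one observable. Two questions decide the value of this suggestion: how long the system must evolve, and how many copies are then needed.

Informational completeness is well understood. The expectation values of one evolving observable span at most $d^2-d+1$ dimensions [2], so the full outcome statistics must be kept. These generically determine the state [3,4]. Statistical guarantees are scarcer. The closest work is the Hamiltonian shadow protocol of Liu, Hao and Hu [4]. Its variance bound involves a Hamiltonian-dependent norm, evaluated numerically or for special Hamiltonians, and its performance in finite time windows is studied numerically. Other schemes engineer the eigenbasis [5] or add ancillas [6]. To our knowledge, neither the necessary time nor the copy complexity has been established for a generic Hamiltonian.

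The benchmark is set by experiments with unrestricted control of each copy. There, mutually unbiased bases and other 2-designs give an MSE of about $d^2/N$ from $N$ copies, which is asymptotically optimal [7]. Trace-norm accuracy $\varepsilon$ requires $\Omega(d^3/\varepsilon^2)$ copies, even with adaptivity [8].

In this Letter, we show that free evolution meets this benchmark, up to logarithms, as soon as the time exceeds an explicit threshold, and fails exponentially before it. The threshold is a density condition in the spirit of Ingham and Landau [9]. The main difficulty is to prove that it is sufficient, since the regression matrix has $d^2-d$ columns but is built from a single $d\times d$ unitary.

***Linear regression model.*** Let $\{|b\rangle\}$ be the eigenbasis of a nondegenerate observable, let $H|E_j\rangle=E_j|E_j\rangle$, and put $U_{bj}=\langle b|E_j\rangle$. Both operators are known. A *protocol* evolves each of $N$ copies of $\rho$ for a time $t\in[0,T]$ and measures the observable. The times may be random and may depend on earlier outcomes.

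In the energy basis, write $\rho=\mathrm{diag}(\lambda)+A$, with *populations* $\lambda$ and *coherences* $A$. Regard $A$ as a vector indexed by pairs $\alpha=(j,k)$ with $j\ne k$. Put $\omega_\alpha=E_j-E_k$ and $\phi_\alpha(t)=e^{-i\omega_\alpha t}$. The outcome probabilities satisfy the regression equation

$$p(t)=B\lambda+d^{-1/2}X_tA,\qquad B_{bj}=|U_{bj}|^2,\qquad (X_t)_{b\alpha}=\sqrt d\,U_{bj}\bar U_{bk}\,\phi_\alpha(t).\tag{1}$$

Write $\ell=\log d$. We take $U$ Haar distributed on $\mathrm U(d)$ and fix, for each $d$, a spectrum in $[-3,3]$ satisfying three conditions.

- **(S1)** Every interval of length $1/d$ contains at most $\ell$ levels.
- **(S2)** There is an even continuous probability density $D$ on $\mathbb R$, supported in $[-6,6]$, such that every interval $I$ of length $1/(d\ell)$ contains at most $d^2|I|(D(\omega)+o(1))$ frequencies $\omega_\alpha$, uniformly in $I$ and $\omega\in I$.
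- **(S3)** $\min_\alpha|\omega_\alpha|\ge d^{-4/3}/\ell$ and $\sum_{|\omega_\alpha|\le1/d}(d\omega_\alpha)^{-2}\le d\ell$.

Define

$$\tau_c=2\pi\max D,\qquad \Phi(\tau)=\int\frac{D(\omega)\,d\omega}{1-2\pi D(\omega)/\tau}\quad(\tau>\tau_c).$$

Below, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_2$ is the Hilbert–Schmidt norm, and $\|\cdot\|_1$ is the trace norm.

**Theorem.** *Let $T=\tau d$, with $\tau>0$ fixed and $d\to\infty$.*

1. *If $\tau<\tau_c$, there is $c>0$ such that, for all large $d$ and every $U$, no protocol with $N\le e^{cd}$ achieves $\|\hat\rho-\rho\|_1\le c$ with probability $2/3$ for all $\rho$.*

2. *If $\tau>\tau_c$, then with probability $1-o(1)$ over $U$, LRE with uniformly random times satisfies, for every $N$,*
$$\sup_\rho \mathrm E\,\mathrm{Tr}(\hat\rho-\rho)^2\le \frac{d^2(\log d)^{C}}{N},$$
*where $C$ is a constant.*

3. *If $\tau>\tau_c$, then with probability $1-o(1)$ over $U$, uniformly in $N\ge d^5$,*
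$$\inf\,\sup_\rho \mathrm E\|\hat A-A\|_2^2=\bigl(\Phi(\tau)+o(1)\bigr)\frac{d^2}{N}.$$
*The infimum is over all protocols and estimators, and LRE attains it asymptotically.*

*The conclusions hold with probability $1-o(1)$ for any fixed nondegenerate observable when $H$ is drawn from the Gaussian unitary ensemble (GUE) with limiting spectrum $[-2,2]$. In that case $D$ is the self-convolution of the semicircle density, and $\tau_c=16/(3\pi)$.*

Since $\|\cdot\|_1^2\le d\|\cdot\|_2^2$, part 2 gives the copy complexity stated in the abstract.

We write $a\lesssim b$ for $a\le\ell^Cb$. Constants may depend on fixed parameters but not on $d$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-k})$ for every $k$. Such failures are ignored in expectations of quantities bounded by $d^{O(1)}$. We put $L=e^{\sqrt\ell}$, which is $d^{o(1)}$ but exceeds every power of $\ell$.

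Two facts about Haar measure are used throughout. First, if $f$ is $\kappa$-Lipschitz in $\|\cdot\|_2$ on a set $\mathcal G$ of probability at least $1/2$, then

$$\Pr\Bigl(U\in\mathcal G,\ |f-\mathrm E[f\,|\,\mathcal G]|>C\kappa(1+u)/\sqrt d\Bigr)\le2e^{-u^2}.\tag{2}$$

This is concentration on $\mathrm U(d)$ [10], applied to a Lipschitz extension of $f$. Second, a uniform unit row vector $r\in\mathbb C^k$ satisfies

$$\mathrm E|rAr^*|^2=\frac{\|A\|_2^2+|\mathrm{Tr}A|^2}{k(k+1)}.\tag{3}$$

***Conditioning of the regression matrix.*** A *window* $W$ is the set of pairs whose frequencies lie in a half-open interval, and $P_W$ is the corresponding coordinate projector. There are only $d^{O(1)}$ distinct windows. By (S1) and (S2), a window of length $S/T$ with $S\ge1$ has $O(Sd)$ pairs, and each level occurs in at most $\Lambda=O(S\ell)$ of them.

The event $\mathcal K=\{\max|U_{bj}|\le\ell/\sqrt d\}$ holds w.o.p. For $U,U'\in\mathcal K$, summing the entrywise differences gives

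$$\|(X_t-X_t')P_W\|_2^2\le4\ell^2\Lambda\,\|U-U'\|_2^2.\tag{4}$$

**Lemma 1.** *W.o.p., for all $s,t,A,b,\rho$ and all windows of length $S/T$ with $S\ge1$,*

$$\|X_tP_W\|^2\lesssim S,\qquad \frac1T\int_s^{s+T}\|X_tA\|^2dt\lesssim\|A\|_2^2,\qquad \frac1T\int_0^Tp_b(t)\,dt\lesssim\frac1d.$$

*For $U,U'\in\mathcal K$, the middle bound holds for $X_t-X_t'$ with an extra factor $\|U-U'\|_2^2$.*

*Proof.* The norm $\|X_tP_W\|$ does not depend on $t$. Take $S=1$ and a unit vector $A$ supported on $W$. Then $\mathrm E\|X_0A\|^2\le1$ by (3), and the Lipschitz constant of $\|X_0A\|$ on $\mathcal K$ is $\lesssim1$ by (4). Applying (2) on a $1/2$-net of size $e^{O(d)}$ proves the first bound for $S=1$. Longer windows follow by Cauchy–Schwarz.

For the other bounds we use a large sieve [11]. Split a vector-valued trigonometric polynomial as $f=\sum_qf_q$, according to consecutive frequency intervals of length $1/T$. Let $\operatorname{sinc}x=\sin x/x$. The weight $\operatorname{sinc}^2((t-s)/2T)$ has Fourier support in $[-1/T,1/T]$, so nonadjacent $f_q$ are orthogonal with respect to it. Hence

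$$\frac1T\int_s^{s+T}\|f\|^2dt\le C\sum_q\sup_t\|f_q(t)\|^2.$$

Apply this to $X_tA$ and to $(X_t-X_t')A$. For a pure state $\psi$, apply it to $\sum_jU_{bj}\psi_je^{-iE_jt}$ and use (S1). Mixed states follow by convexity. ∎

Now fix a window of length $L/T$ with $n$ pairs, and a probability measure $\mu$ on $[0,T]$. Define $M_b:\mathbb C^W\to L^2(\mu)$ by $(M_bA)(t)=(X_tA)_b$. For $d/2\le m\le d$ and $\ell^{-3}\le\eta\le1$, put

$$G=\Bigl(\eta+\sum_{b\le m}M_b^*M_b\Bigr)^{-1},\qquad\gamma_\alpha=\mathrm EG_{\alpha\alpha},\qquad\Sigma=\frac1d\sum_{\alpha\in W}\gamma_\alpha|\phi_\alpha\rangle\langle\phi_\alpha|.$$

Let $G_b$ denote $G$ with the term $b$ omitted, so that $G_b=G$ for $b>m$. The next lemma adapts the leave-one-out derivation of the Marchenko–Pastur equation [12] to the dependent rows of $U$.

**Lemma 2.** *Uniformly in these choices, $G$ is $d^{o(1)}$-Lipschitz on $\mathcal K$ in operator norm. W.o.p., $\|M_bG_bM_b^*-\Sigma\|\le d^{-1/2+o(1)}$ for all $b$. Moreover,*

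$$\sum_{\alpha\in W}\Bigl|1-\eta\gamma_\alpha-\frac md\,\gamma_\alpha\langle\phi_\alpha,(1+\Sigma)^{-1}\phi_\alpha\rangle\Bigr|\le d^{1/2+o(1)}.\tag{5}$$

*Proof.* The resolvent identity gives

$$\|(\eta+X^*X)^{-1}-(\eta+X'^*X')^{-1}\|\le2\eta^{-3/2}\|X-X'\|.\tag{6}$$

Together with (4), this proves the Lipschitz claim for $G$ and for $G_b$. On $\mathcal K$, every row of $X_tP_W$ has squared norm $\lesssim L$, so $\|M_b\|_2^2\lesssim L$.

We next decouple row $b$ of $U$, denoted $r$. Draw an independent uniform unit vector $r'$ and adjust its phase so that $rr'^*\le0$. Put $w=(r-r')/\|r-r'\|$ and $U'=U(I-2w^*w)$. The reflection sends $r$ to $r'$. Given $r$ and $r'$, the other rows of $U'$ form a uniform orthonormal frame of $r'^\perp$. They are therefore independent of $r$ and distributed as the other rows of $U$.

Each other row $v$ becomes $v'=v-c_vw$, where $c_v=-2vr'^*/\|r-r'\|$. Since $\|r-r'\|\ge\sqrt2$, w.o.p. all $|c_v|$ and $|w_j|$ are $\lesssim d^{-1/2}$. For $A$ supported on $W$,

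$$v'Av'^*-vAv^*=-c_v\,wAv'^*-\bar c_v\,vAw^*,\qquad \|wA\|,\ \|Aw^*\|\le\sqrt\Lambda\,\max_j|w_j|\,\|A\|_2.$$

Summing squares over $v$ shows that $X_tP_W$, with row $b$ deleted, changes by $d^{-1/2+o(1)}$ in operator norm, uniformly in $t$. By (6), the resolvent $G_b'$ built from $U'$ satisfies $\|G_b-G_b'\|\le d^{-1/2+o(1)}$ w.o.p.

For deterministic operators $Q$ on the appropriate spaces, (3) gives

$$\mathrm E\,M_bQM_b^*=\frac1{d+1}\sum_\alpha Q_{\alpha\alpha}|\phi_\alpha\rangle\langle\phi_\alpha|,\qquad \mathrm E\,M_b^*QM_b=\frac{\mathrm{diag}\langle\phi_\alpha,Q\phi_\alpha\rangle}{d+1}.\tag{7}$$

Also $\mathrm E\|G-G_b\|_1\le\eta^{-2}\mathrm E\|M_b\|_2^2\le d^{o(1)}$. Replacing $G_b$ by $G_b'$ and using (7), we find that the integral kernel of $M_bG_bM_b^*$ has mean within $d^{-1/2+o(1)}$ of the kernel of $\Sigma$, at every pair of times.

Each kernel value is $d^{o(1)}$-Lipschitz on $\mathcal K$, so (2) bounds its centered moments. Integrate the moment of order $2\lceil\ell^2\rceil$ over $\mu\times\mu$, and apply Jensen's and Markov's inequalities. This proves the second claim, even in Hilbert–Schmidt norm.

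Finally, the Woodbury identity and exchangeability of the rows give

$$I-\eta\,\mathrm EG=m\,\mathrm E\bigl[M_1^*(1+M_1G_1M_1^*)^{-1}M_1G_1\bigr].$$

Replace $M_1G_1M_1^*$ by $\Sigma$, and the last factor by $G_1'$. The cost in trace norm is at most $m\|M_1\|_2^2\,d^{-1/2+o(1)}\le d^{1/2+o(1)}$. Independence and (7) now give (5) on taking diagonal entries. ∎

**Lemma 3.** *Let $U_2$ consist of the last $k$ rows of $U$, with $k/d$ bounded away from zero. W.o.p., every $A$ supported on a window of length $L/T$ satisfies*

$$\|U_2AU_2^*\|_2^2\ge\tfrac12(k/d)^2\|A\|_2^2.$$

*Proof.* Write $U_2^*U_2=(k/d)I+Q$. By (2), w.o.p. $\max|Q_{jj'}|\lesssim d^{-1/2}$. Take $\|A\|_2=1$ and expand the left side. The terms linear in $Q$ are at most $2\Lambda\max|Q_{jj'}|=o(1)$.

In the remaining term $\mathrm{Tr}(A^*QAQ)$, split the entries of $A$ at modulus $d^{-1/4}$. The moduli of the large entries sum to at most $d^{1/4}$. All terms containing them therefore contribute $\lesssim d^{1/4}\sqrt n/d=o(1)$.

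Now let $A,A'$ lie in the unit ball of the norm $\max(\|A\|_2,\,d^{1/4}\max|A_\alpha|)$ on $\mathbb C^W$. Their operator norms as matrices are at most $\Lambda d^{-1/4}$, so $\mathrm{Tr}(A^*QA'Q)$ is $d^{-1/4+o(1)}$-Lipschitz in $U$. Its mean is $O(1/d)$, because

$$\mathrm E\,QA'Q=-\frac{\mathrm{Tr}Q^2}{d(d^2-1)}A'$$

for traceless $A'$. Applying (2) on a $1/4$-net of size $e^{O(n)}$ bounds this sesquilinear form by $o(1)$ on the whole ball. ∎

Fix $\tau>\tau_c$ and $0<\xi<1/2$ such that $\tau'=\tau/(1+2\xi)>\tau_c$. Choose a smooth probability density $g_0\le1+2\xi$ supported in $[0,1-\xi]$. Put

$$g(t)=\frac{g_0(t/T)}T,\qquad K=\int g(t)X_t^*X_t\,dt.$$

**Lemma 4.** *W.o.p., $K\ge\frac14\ell^{-2}I$ and $\mathrm{Tr}K^{-1}\le(\Phi(\tau')+o(1))d^2$.*

*Proof.* Let $K_\nu$ be the compression of $K$ to the window $W$ given by $[\nu,\nu+L/T)$. Take $d\mu=g\,dt$ and put $c_\nu=2\pi D(\nu)/\tau'$, which is bounded away from $1$.

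*Step 1: the resolvent on a window.* For $f\in L^2(\mu)$, let $F(\omega)=\int gf\,e^{i\omega t}dt$. Plancherel's identity gives $\|F'\|_{L^2}\le T\|F\|_{L^2}$. For disjoint intervals $I$ of length $1/(d\ell)$, it follows that

$$\sum_I|I|\sup_I|F|^2\le\int|F|^2+\frac2{d\ell}\int|FF'|\le(1+o(1))\,2\pi(\max g)\,\|f\|^2.$$

With (S2), this yields $\|d^{-1}\sum_W|\phi_\alpha\rangle\langle\phi_\alpha|\,\|\le c_\nu+o(1)$.

Suppose $m/d-c_\nu$ is bounded below by a positive constant. All but $d^{3/4+o(1)}$ summands of (5) are at most $d^{-1/4}$. Let $\gamma$ be the largest $\gamma_\alpha$ among those indices. Since every $\gamma_\alpha\le1/\eta$, we have $\|\Sigma\|\le(c_\nu+o(1))\gamma+o(1)$. Then (5) gives $(m/d)\gamma\le(1+o(1))(1+\|\Sigma\|)$, and so

$$\gamma\le\frac{1+o(1)}{m/d-c_\nu},\qquad\|\Sigma\|\le C.\tag{8}$$

*Step 2: exclusion of small eigenvalues.* We reserve some rows and bound their leverage using the others, an idea familiar from row sampling [13]. Fix $0<\theta<1/4$ with $\max c_\nu<1-2\theta$. Take $m=\lfloor(1-\theta)d\rfloor$, $k=\lfloor\theta d/2\rfloor$ and $\eta=\ell^{-2}$.

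Reveal the rows $b=m+1,\dots,m+k$ in order, and let $\mathrm E_b$ denote expectation given the earlier rows. Row $b$ is uniform in a subspace containing the last $k$ rows. By (3) and Lemma 3, w.o.p. $\sum_b\mathrm E_bM_b^*M_b\ge c_0I$, with $c_0=\theta^3/20$. Define

$$Y_b=\frac{I-\eta G}k+\frac\eta{c_0}\,G^{1/2}M_b^*M_bG^{1/2}\ge0.$$

Then $\sum_b\mathrm E_bY_b\ge I$ w.o.p., while $\sum_bY_b\le G^{1/2}K_\nu G^{1/2}$. Lemma 2 and (8) give $\|Y_b\|\le C\eta$ w.o.p.

Set $Y_b$ to zero whenever this norm bound fails. By Markov's inequality, w.o.p. the conditional means change negligibly. The matrix Chernoff bound [14] states that adapted $n\times n$ matrices $0\le Y_b\le RI$ satisfy

$$\Pr\Bigl(\lambda_{\min}\bigl(\textstyle\sum Y_b\bigr)\le u/2,\ \ \lambda_{\min}\bigl(\sum\mathrm E_bY_b\bigr)\ge u\Bigr)\le ne^{-u/(8R)}.$$

With $u=0.9$ and $R=C\ell^{-2}$, we obtain $K_\nu\ge G^{-1}/3\ge\ell^{-2}I/3$ w.o.p.

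Now take $m=d$ and $\eta=\ell^{-3}$. The lower bound just proved gives $K_\nu^{-1}\le(1+o(1))G$. By (8) and (2), w.o.p.

$$\mathrm{Tr}K_\nu^{-1}\le\frac{(1+o(1))\,n}{1-c_\nu}+d^{4/5}.\tag{9}$$

*Step 3: joining the windows.* Extend each $K_\nu$ by zero and set $\bar K=(T/L)\int K_\nu\,d\nu$. This multiplies $K_{\alpha\alpha'}$ by $(1-T|\omega_\alpha-\omega_{\alpha'}|/L)_+$. Equivalently, it replaces $g$ by $g*\varphi$, where $\varphi(s)=\frac L{2\pi T}\operatorname{sinc}^2(Ls/2T)$.

Since $g$ is smooth on the scale $T$ and $\varphi(s)\le T/(Ls^2)$,

$$|g-g*\varphi|(t)\le\frac{C\log L}{LT}(1+|t|/T)^{-2}.$$

Lemma 1 gives $\|K-\bar K\|\lesssim1/L$. As $\bar K\ge\ell^{-2}I/3$, the first claim follows, and $K\ge(1-o(1))\bar K$.

The projectors onto the windows average to the identity, so the operator Jensen inequality gives $\mathrm{Tr}\bar K^{-1}\le(T/L)\int\mathrm{Tr}K_\nu^{-1}d\nu$. Insert (9) and the bound $n\le d^2(L/T)(D(\nu)+o(1))$ from (S2). ∎

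***Asymptotic properties of the estimate.*** The populations contribute a constant to (1). We remove it with the filter

$$(\mathcal Ff)(t)=f(t)-\frac1{\xi T}\int_0^{\xi T}f(t+s)\,ds.$$

It satisfies $\mathcal F\phi_\alpha=\delta_\alpha\phi_\alpha$, where

$$|\delta_\alpha|\ge c\min(1,T|\omega_\alpha|),\qquad|\delta_\alpha-1|\le\frac{2}{\xi T|\omega_\alpha|}.$$

Let $\delta$ and $\omega$ also denote the corresponding diagonal matrices. Then $\mathcal Fp=d^{-1/2}X_t\delta A$, and $\|\delta^{-1}\|\lesssim d^{1/3}$ by (S3).

Draw the times uniformly from $[0,T]$. Put $m_b(t)=X_t^*e_b$ and $\bar X=\int gX_t\,dt$. The LRE estimate is the average, over the observed pairs $(b,t)$, of

$$\hat A_{b,t}=\sqrt d\,T\,\delta^{-1}K^{-1}\mathcal F^*(g\,m_b)(t),\qquad\hat\lambda_{b,t}=B^{-1}\bigl(Tg(t)e_b-d^{-1/2}\bar X\hat A_{b,t}\bigr).\tag{10}$$

Here $\mathcal F^*$ is the adjoint filter, with $t-s$ in place of $t+s$. The first formula solves the normal equations of the filtered model, with weight $g$. Invertibility of $B$ is proved in Lemma 5. Both estimates are unbiased by (1), so each MSE is at most $1/N$ times the second moment of a single term.

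Put $w_b(t)=\|\delta^{-1}K^{-1}m_b(t)\|$. Integration by parts shows that the moving-average part of $T\mathcal F^*(gm_b)$ has squared norm $\lesssim d^{-1}\sum_\alpha(1+T|\omega_\alpha|)^{-2}\lesssim1$. Hence

$$\|\hat A_{b,t}\|_2\le\sqrt d\,\bigl(Tg(t)w_b(t)+d^{1/3+o(1)}\bigr).$$

Let $\mathcal G\subset\mathcal K$ be the event that the bounds of Lemmas 1 and 4 hold. It is invariant under row permutations. On $\mathcal G$, both $K^{-1}$ and $m_b/\sqrt d$ have norms and Lipschitz constants $\lesssim1$. Thus $w_b(t)$ is $d^{5/6+o(1)}$-Lipschitz, and its conditional mean does not depend on $b$. Applying (2) on a polynomially fine grid of times gives, w.o.p. for all $t\in[0,T]$,

$$\max_bw_b(t)\le\Bigl(\frac1d\sum_bw_b(t)^2\Bigr)^{1/2}+d^{1/3+o(1)}.$$

Furthermore, $\int g\sum_bw_b^2\,dt=\sum_\alpha|\delta_\alpha|^{-2}(K^{-1})_{\alpha\alpha}$. Pairs with $T|\omega_\alpha|\le L$ contribute $\lesssim Ld$ to this sum, by (S2), (S3) and Lemma 4. All other pairs have $|\delta_\alpha|=1+o(1)$. Since $\sum_bp_b(t)=1$ and $Tg\le1+2\xi$,

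$$\sup_\rho\mathrm E\|\hat A-A\|_2^2\le\bigl((1+2\xi)\Phi(\tau')+o(1)\bigr)\frac{d^2}N.\tag{11}$$

Letting $\xi\to0$ sufficiently slowly proves the upper bound in part 3.

***Populations and positivity.*** The populations are visible only through the unistochastic matrix $B$, whose ensemble was studied in [15]. The following auxiliary bound suffices. Its proof combines the sparse/spread dichotomy of [16] with spectral averaging in the manner of Wegner [17].

**Lemma 5.** *With probability $1-o(1)$, $B$ is invertible and $\|B^{-1}\|_2^2\lesssim d^3$.*

*Proof.* The singular values of $B$ are almost surely simple and nonzero. Indeed, failure is a polynomial condition on $U$. It does not occur at $U=e^{ihP}$ for small $h\ne0$, where $P$ is the adjacency matrix of a path: there $B^\top B=I-2h^2\mathcal L+O(h^3)$, and the path Laplacian $\mathcal L$ has simple spectrum. Write $By_a=s_ax_a$ with real unit singular vectors. Those with $s_a\le1/d$ have coordinate sum zero.

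*Step 1: these singular vectors are spread.* Let $B_0$ be $B$ with $1/d$ subtracted from each entry. For a real unit vector $y$, the function $\sqrt d\|B_0y\|$ is $2\ell$-Lipschitz on $\mathcal K$. By (3), its mean square is $\frac d{d+1}\bigl(1-(\sum_jy_j)^2/d\bigr)$.

Applying (2) on a net of the sphere gives $\sqrt d\|B_0\|\lesssim1$. Applying it on a $d^{-1}$-net of the unit vectors with at most $k=\lfloor d/\ell^5\rfloor$ nonzero entries gives $\sqrt d\|B_0y\|\ge1/2$ for all such vectors. Both bounds hold w.o.p.

If $s_a\le1/d$, removing the $k$ largest entries of $y_a$ must therefore leave a vector of norm $\gtrsim1$. The remaining entries have modulus at most $k^{-1/2}$, so $\sum_j|y_a(j)|\gtrsim\sqrt d$. The positive and negative entries each carry half of this sum.

By Cauchy–Schwarz, for some constant $C_0$, there are sets $J_\pm$ of size $q=\lceil d/\ell^{C_0}\rceil$ on which

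$$\ell^{-C_0}\le\pm\sqrt d\,y_a(j)\le\ell^{C_0}.$$

Call a unit vector with this property *spread*. Transposition shows that $x_a$ is spread as well.

*Step 2: a uniform lower bound.* Put $Z^x=U^*\mathrm{diag}(x)U$. We claim that w.o.p., for all spread $x$ and all disjoint sets $J_\pm$ of size $q$,

$$\sum_{j\in J_+,\,l\in J_-}|Z^x_{jl}|\gtrsim d.\tag{12}$$

Fix $x$ and $J_\pm$, and let $I$ be the union of the two sets witnessing that $x$ is spread. Let $a_j$ be column $j$ of $U$ restricted to $I$. Representing a column as a normalized Gaussian vector shows that, w.o.p., each column has at most $q$ entries of squared modulus below $q/(10d^2)$. Thus $\|a_j\|\gtrsim1$ for all $j$ and all $I$.

Rotate the rows in $I$ by an independent Haar matrix $V\in\mathrm U(2q)$, which preserves the law of $U$. Let $\mathring x$ be the restriction of $x$ to $I$, minus its mean. The variance of $Z^x_{jl}$ over $V$ is

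$$\frac{\|\mathring x\|^2}{4q^2-1}\Bigl(\|a_j\|^2\|a_l\|^2-\frac{|\langle a_j,a_l\rangle|^2}{2q}\Bigr)\gtrsim d^{-2}.$$

Its Lipschitz constant in $V$ is $\lesssim d^{-1/2}$, so its fourth central moment is $\lesssim d^{-4}$ by (2). Hölder's inequality gives

$$\mathrm E_V|Z^x_{jl}|\ge\tfrac12\mathrm E_V|Z^x_{jl}-\mathrm E_VZ^x_{jl}|\gtrsim1/d.$$

The sum in (12) therefore has mean $\gtrsim d$, and its Lipschitz constant in $V$ is $\lesssim\sqrt d$. It falls below half its mean with probability at most $\exp(-d^2/\ell^C)$. It is also $q$-Lipschitz in $x$. A union bound over all the sets and a $d^{-1}$-net of spread vectors, $e^{O(d\ell)}$ choices in total, proves (12).

*Step 3: spectral averaging.* For $j\ne l$ and $\zeta\in\{1,i\}$, rotate two columns of $U$:

$$(u_j,u_l)\mapsto(\cos\vartheta\,u_j+\zeta\sin\vartheta\,u_l,\ \cos\vartheta\,u_l-\bar\zeta\sin\vartheta\,u_j).$$

Then $BB^\top$ equals a constant matrix plus $2hh^\top$, where the vector $h$ is linear in $\cos2\vartheta$ and $\sin2\vartheta$. Hence $\det(BB^\top-s^2)$ is a trigonometric polynomial of degree at most four. For all but finitely many $s$, the singular values meet the level $s$ at most eight times per period, counted with multiplicity. The area formula and Haar invariance give

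$$\mathrm E\sum_{s_a\le s}|\partial_\vartheta s_a|\le\frac{8s}{2\pi},\qquad\partial_\vartheta s_a=2\,(y_a(j)-y_a(l))\,\mathrm{Re}(\zeta Z^{x_a}_{jl}),$$

where derivatives are taken at $\vartheta=0$.

Sum over $j,l,\zeta$. On the event $\mathcal E$ of Steps 1 and 2, each $s_a\le1/d$ contributes $\gtrsim\sqrt d$. Therefore

$$\mathrm E\bigl[1_{\mathcal E}\,\#\{a:s_a\le s\}\bigr]\lesssim s\,d^{3/2}\qquad(s\le1/d).$$

With probability $1-o(1)$, no singular value lies below $s_0=d^{-3/2}\ell^{-C}$, for a suitable $C$. On $\mathcal E$, the sum of $s_a^{-2}$ over $[s_0,1/d]$ has expectation $\lesssim d^{3/2}/s_0\lesssim d^3$. The larger singular values contribute at most $d^3$. Markov's inequality completes the proof. ∎

We now bound the second moment of $\hat\lambda_{b,t}$, uniformly in $\rho$ and with $\xi$ fixed. By the last bound of Lemma 1, its first term contributes $\lesssim\|B^{-1}\|_2^2/d$.

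For the second term, fix $x\in\mathbb R^d$ and put $a_0=\bar\delta^{-1}\bar X^*x$ and $a=K^{-1}a_0$. Formula (10) gives

$$d^{-1/2}|\langle x,\bar X\hat A_{b,t}\rangle|\le C\sup_{0\le s\le T}|(X_sa)_b|.$$

Use $\sup|f|^2\le CT^{-1}\int_0^T(|f|^2+T^2|f'|^2)$ together with Lemma 1. The second moment of the left side is then $\lesssim d^{-1}(\|a\|^2+\|T\omega a\|^2)$.

Integration by parts gives $[T\omega,K]=iT\int g'X_t^*X_t\,dt$, which has norm $\lesssim1$. Commuting $T\omega$ through $K^{-1}$, we obtain

$$\|a\|+\|T\omega a\|\lesssim\|(1+T|\omega|)a_0\|.$$

Sum over the rows $x$ of $B^{-1}$. The second term of $\hat\lambda_{b,t}$ contributes

$$\lesssim\frac1d\sum_\alpha c_\alpha\|B^{-1}X_0e_\alpha\|^2,\qquad c_\alpha=\frac{(1+T|\omega_\alpha|)^2}{|\delta_\alpha|^2}\Bigl|\int g\,\phi_\alpha\,dt\Bigr|^2.$$

The $c_\alpha$ do not depend on $U$, and $\sum_\alpha c_\alpha\lesssim d$ by (S2), (S3) and the smoothness of $g_0$.

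Unitarity gives $X_0X_0^*\le dI$. The law of $U$ is invariant under column permutations, so each ratio $\|B^{-1}X_0e_\alpha\|^2/\|B^{-1}\|_2^2$ has mean at most $1/(d-1)$. By Markov's inequality, with probability $1-o(1)$ this contribution is also $\lesssim\|B^{-1}\|_2^2/d$. Lemma 5 now yields

$$\sup_\rho\mathrm E\|\hat\lambda-\lambda\|^2\lesssim d^2/N.$$

As in [1], let $\hat\rho$ be the density matrix closest to $\mathrm{diag}(\hat\lambda)+\hat A$ in Hilbert–Schmidt norm. Projection onto a convex set containing $\rho$ cannot increase the error. Together with (11), this proves part 2.

***Optimality of the measurement times.*** Both lower bounds use a form of the classical time–bandwidth count.

**Lemma 6.** *For every $\xi>0$ there is $c>0$ with the following property. If $I$ is an interval and $S=|I|T$ is sufficiently large, there are $R\le(1+\xi)S/2\pi$ functions $f_r$ and coefficients $c_r(\omega)$ such that*

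$$\Bigl|e^{-i\omega t}-\sum_rc_r(\omega)f_r(t)\Bigr|\le e^{-cS}\qquad(\omega\in I,\ 0\le t\le T).$$

*Proof.* After a modulation, take $I=[-w,w]$. Fix a small $\beta>0$ and put

$$q=\lfloor\beta^2wT/e\rfloor,\qquad k(t)=\operatorname{sinc}^q(\beta wt/q),\qquad w'=(1+\beta)w,\qquad t_r=\pi r/w'.$$

The function $s\mapsto e^{-i\omega s}k(t-s)$ has Fourier support in $[-w',w']$. The sampling theorem, evaluated at $s=t$, gives

$$e^{-i\omega t}=\sum_re^{-i\omega t_r}k(t-t_r)\operatorname{sinc}(w'(t-t_r)).$$

Keep the terms with $t_r\in[-\beta T,(1+\beta)T]$. There are at most $(1+\beta)(1+2\beta)S/2\pi+1$ of them. Each omitted term is at most $e^{-q}(\beta T/|t-t_r|)^q$, so their sum is $O(Se^{-q})$. ∎

The upper bounds in (S2) add up to $(1+o(1))d^2$, while there are exactly $d^2-d$ pairs. Hence, for any partition of $[-6,6]$ into intervals $I$ of length at least $L/T$, the numbers $n_I$ of frequencies satisfy

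$$\sum_I\Bigl|n_I-d^2\int_ID\Bigr|=o(d^2).\tag{13}$$

*Proof of part 1.* Choose $\xi>0$ and a fixed interval $I\subset(0,6)$ on which $2\pi D>(1+2\xi)\tau$. For $A$ supported on this window, impose the $dR$ linear equations

$$\sum_\alpha A_\alpha U_{bj}\bar U_{bk}\,c_r(\omega_\alpha)=0\qquad\text{for all }b,r.$$

By (13), the solution space has dimension $\Omega(d^2)$. The matrices $\Delta=A+A^*$ form a real space of traceless Hermitian matrices, also of dimension $\Omega(d^2)$.

A standard Gaussian element of this space has $\mathrm E\|\Delta\|_2^2=\Omega(d^2)$. It is a conditional expectation of a standard Gaussian Hermitian matrix, so $\mathrm E\|\Delta\|^2=O(d)$. Thus some element satisfies $\|\Delta\|=1$ and $\|\Delta\|_1\ge\|\Delta\|_2^2\ge c'd$.

The states $\rho_\pm=(I\pm\Delta)/d$ are at trace-norm distance at least $2c'$. By Lemma 6, their outcome distributions differ by $e^{-\Omega(d)}$ in total variation, at every $t\in[0,T]$. Coupling the copies one at a time, the complete records of any protocol differ by at most $Ne^{-\Omega(d)}$. A sufficiently small $c$ proves the claim. ∎

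*Proof of the lower bound in part 3.* Take $\eta=\ell^{-3}$ and write $K_\mu=\int X_t^*X_t\,d\mu$. Restrict to states $I/d+A$. Give the real orthonormal coordinates of $A$ independent priors $a^{-1}\cos^2(\pi x/2a)$ on $[-a,a]$, with $a=1/(\ell d^2)$. Then $p_b(t)\ge(1-1/\ell)/d$, so a copy measured at time $t$ has Fisher matrix at most $(1-1/\ell)^{-1}X_t^*X_t$.

By the chain rule, the prior-averaged Fisher matrix $\mathcal I$ of any protocol is at most $(1-1/\ell)^{-1}NK_\mu$, where $\mu$ is the average distribution of its times. The van Trees inequality [18] bounds the Bayes MSE below by $\mathrm{Tr}(\mathcal I+\pi^2a^{-2})^{-1}$. For $N\ge d^5$, this is at least

$$\frac{1-o(1)}N\,\mathrm{Tr}(K_\mu+\eta)^{-1}.\tag{14}$$

The trace is unchanged on passing from Hermitian matrices to their complexification. Partition the frequencies into windows of length $L/T$. The trace in (14) is at least the sum of the traces $\mathrm{Tr}G$ for these windows, with $m=d$.

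First fix $\mu$ and a window with $n\ge d$, and put $\bar\gamma=n^{-1}\sum_\alpha\gamma_\alpha$. By Lemma 6, $\Sigma$ has trace $o(1)$ outside a subspace of dimension at most $R=(1+\xi)L/2\pi$. Also $\mathrm{Tr}\Sigma=n\bar\gamma/d$. Summing (5) and using the concavity of $x/(1+x)$ gives

$$1-\eta\bar\gamma=\frac dn\,\mathrm{Tr}\frac\Sigma{1+\Sigma}+o(1)\le\frac{\bar\gamma}{1+\bar\gamma\,n/(dR)}+o(1).$$

By (S2), $n/(dR)$ is bounded away from $1$. Since $\eta\to0$, it follows that

$$\bar\gamma\ge\frac{1-o(1)}{1-n/(dR)}.\tag{15}$$

The protocol may depend on $U$, so we need this bound for all $\mu$ at once. On a window, Lemma 1 shows that $X_t^*X_t$ has norm $\lesssim L$ and time derivative of norm $\lesssim L^2/T$. Round the times to $q=\lceil d^{1/10}\rceil$ equally spaced points and the weights to multiples of $q^{-2}$. This changes $G$ by $o(1)$ and leaves at most $e^{d^{1/5}}$ measures.

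For each of these measures, (2) and Lemma 2 show that $n^{-1}\mathrm{Tr}G$ is within $d^{-1/4}$ of $\bar\gamma$ on $\mathcal K$, except with probability $e^{-d^{1/3}}$. Hence, w.o.p., (15) holds for $n^{-1}\mathrm{Tr}G$ simultaneously for all $\mu$ and all such windows.

Windows with $n<d$ contain only $o(d^2)$ pairs. Summing with (13) yields

$$\inf_\mu\mathrm{Tr}(K_\mu+\eta)^{-1}\ge\bigl(\Phi((1+\xi)\tau)-o(1)\bigr)d^2.$$

Let $\xi\to0$ and use (14). ∎

***Random Hamiltonians.*** It remains to check the hypotheses for the GUE. We use the following standard facts [19]. The eigenvectors are Haar distributed and independent of the spectrum, which lies in $[-3,3]$ w.o.p. The levels form a determinantal process with kernel $\langle\Psi(x),\Psi(y)\rangle$, where $\Psi$ lists the first $d$ rescaled Hermite functions. The density $f_d(x)=\|\Psi(x)\|^2/d$ converges almost everywhere to $f(x)=\sqrt{(4-x^2)_+}/2\pi$.

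Every unit function $\psi$ in the span of these Hermite functions satisfies $\|\psi'\|_{L^2}\le Cd$, and hence $|\psi(x)|^2\le Cd$. Thus $f_d\le C$. It follows that $f_d\to f$ in $L^2$, and that $f_d*f_d\to D=f*f$ uniformly.

By Hadamard's inequality, an interval of length $2/d$ contains at least $k$ levels with probability at most $C^k/k!$. This gives (S1) w.o.p.

The same inequality bounds the expected number of frequencies in $I$ by $d^2\int_If_d*f_d$. For $|I|\le1/d$, adding or removing a level changes that number by at most $2\ell$, among configurations obeying (S1). Pemantle and Peres [20] proved that any function $F$ of a determinantal process with Hermitian kernel and mean size $d$, changing by at most one under such an operation, satisfies

$$\Pr(F-\mathrm EF\ge u)\le3\exp\Bigl(-\frac{u^2}{16(u+2d)}\Bigr).$$

Apply this to a Lipschitz extension of the count, for all intervals with endpoints on a grid of spacing $d^{-3}$. The upward deviations are $\lesssim\sqrt d$ w.o.p., which proves (S2).

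For (S3), the two-point correlation function is at most $\|\Psi(x)\|^2\|\Psi(x)-\Psi(y)\|^2$. Integrating over $x$ with $y=x+\omega$, the expected density of frequencies at $\omega$ is at most $Cd^4\omega^2$. Markov's inequality gives both parts of (S3) with probability $1-o(1)$.

Finally, Cauchy–Schwarz gives $\max D=D(0)=\int f^2=8/(3\pi^2)$. Hence $\tau_c=16/(3\pi)$, which completes the proof of the theorem. ∎

***Discussions and conclusions.*** The threshold has a simple meaning. A frequency band of width $d\omega$ contains $d^2D(\omega)\,d\omega$ unknown coherences. In time $T$, the $d$ outcome probabilities resolve $dT\,d\omega/2\pi$ amplitudes in that band. Tomography becomes efficient exactly when the second number exceeds the first in every band, and their ratio fixes the loss of accuracy. For the GUE, $T_c=2\pi d\int f^2$ is the local Heisenberg time $2\pi df(E)$ averaged over the levels.

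The factor $\Phi(\tau)$ tends to $1$ as $\tau\to\infty$, so the coherences are then estimated as accurately as with mutually unbiased bases. For the GUE it diverges as $\tau\downarrow\tau_c$, because $D$ is Lipschitz at its maximum. If a fraction $1/d$ of the copies can be measured in the energy basis, the populations add only $O(d/N)$ to the MSE, and part 3 gives the minimax MSE of the entire state.

We have not removed the logarithms in part 2 or treated $\tau=\tau_c$. The upper bounds also require the two eigenbases to be in Haar-random relative position. Proving them for a local Hamiltonian with a product readout remains open.

In conclusion, for a generic Hamiltonian, one observable and no control give tomography with the optimal single-copy complexity up to logarithms. The time required is the mean Heisenberg time, and no adaptive schedule or nonlinear estimator can shorten it.

**References**

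[1] B. Qi, Z. Hou, L. Li, D. Dong, G. Xiang and G. Guo, Sci. Rep. **3**, 3496 (2013).

[2] S. T. Merkel, C. A. Riofrío, S. T. Flammia and I. H. Deutsch, arXiv:0912.2101.

[3] M. Kech, arXiv:1605.06786.

[4] Z. Liu, Z. Hao and H.-Y. Hu, arXiv:2311.00695.

[5] V. González Avella, J. Czartowski, D. Goyeneche and K. Życzkowski, arXiv:2404.18847.

[6] M. C. Tran, D. K. Mark, W. W. Ho and S. Choi, Phys. Rev. X **13**, 011049 (2023); M. McGinley and M. Fava, Phys. Rev. Lett. **131**, 160601 (2023).

[7] A. J. Scott, J. Phys. A **39**, 13507 (2006); R. D. Gill and S. Massar, Phys. Rev. A **61**, 042312 (2000).

[8] S. Chen, B. Huang, J. Li, A. Liu and M. Sellke, *When does adaptivity help for quantum state learning?*, FOCS (2023).

[9] A. E. Ingham, Math. Z. **41**, 367 (1936); H. J. Landau, Acta Math. **117**, 37 (1967).

[10] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups* (Cambridge, 2019), Chap. 5.

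[11] P. X. Gallagher, Invent. Math. **11**, 329 (1970).

[12] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices* (Springer, 2010).

[13] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford, *Uniform sampling for matrix approximation*, ITCS (2015).

[14] J. A. Tropp, *User-friendly tail bounds for matrix martingales*, Caltech ACM Report 2011-01.

[15] K. Życzkowski, M. Kuś, W. Słomczyński and H.-J. Sommers, arXiv:nlin/0112036.

[16] M. Rudelson and R. Vershynin, Adv. Math. **218**, 600 (2008).

[17] F. Wegner, Z. Phys. B **44**, 9 (1981).

[18] R. D. Gill and B. Y. Levit, Bernoulli **1**, 59 (1995).

[19] G. W. Anderson, A. Guionnet and O. Zeitouni, *An Introduction to Random Matrices* (Cambridge, 2010); M. L. Mehta, *Random Matrices*, 3rd ed. (Elsevier, 2004).

[20] R. Pemantle and Y. Peres, Combin. Probab. Comput. **23**, 140 (2014).
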